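# Exact Arborescence Decompositions with O(n√m) Parent Changes, and Maximum Lifetime Schedules in Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum lifetime broadcast and convergecast are usually studied in two versions: the routing tree is either fixed forever, or may be replaced in every round. We ask how much the tree must change in order to attain the optimum of the second version. We count *parent changes*, that is, the number of times a node is given a new parent.

Our main result concerns an arbitrary decreasing sequence of nonempty faces of the arborescence polytope of a simple directed graph with $n$ nodes and $m$ edges. Moving each time to a nearest vertex of the next face makes $O(n\sqrt m)$ parent changes in total. Consequently, every point of the polytope has an exact ordered decomposition into arborescences with $O(n\sqrt m)$ changes. The trivial bound is $O(nm)$, and the new bound is tight up to a constant factor.

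For Broadcast, Convergecast and Mixedcast with unidirectional antennas and arbitrary non-negative weights, we compute in polynomial time an optimal fractional schedule with $O(n^{3/2})$ parent changes. With as many changes we obtain an integral schedule that is at most $n$ rounds short of optimal. The bound $n^{3/2}$ is tight, and its analogue for multicast trees is false.

**Index terms:** Network lifetime, Arborescence packing, Reconfiguration, Recourse, Sensor networks.

## 1 Introduction

A battery-powered network lives longer if its nodes take turns at the expensive transmissions. For this reason Nutov and Segal [13], following Elkin et al. [5], distinguish two versions of the maximum lifetime problem. In the *Single Topology* version all rounds use the same tree. In the *Multiple Topology* version every round may use a new one.

The second version takes no account of the work of moving from one tree to the next. Yet every node that gets a new parent has to be told, and its new link has to be set up. We determine, up to a constant factor, how much of this work an optimal fractional schedule needs in the worst case.

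### 1.1 The model

We use the model of [13]. The network is a directed graph $G=(V,E)$ without loops or parallel edges, with $n$ nodes, $m$ edges and a root $r$. Sending a message along $e$ costs its tail $w(e)\ge 0$ units of energy, and node $v$ has a battery of $b(v)$ units. Antennas are unidirectional, so a node pays for each of its outgoing tree edges. Convergecast uses full aggregation, and reception is free. We make no geometric assumption on $w$.

Parent changes are counted separately from energy. Setting up the first tree is not counted.

### 1.2 Formal definition of the problems

An *arborescence* is a spanning tree directed away from $r$. We identify it with its edge set and with its incidence vector. We write $\delta_H(v)$ for the edges of $H$ leaving $v$, and $\delta^{in}_H(S)$ for the edges of $H$ entering $S$.

**Definition 1.1** *The* distance *between two arborescences is $d(T,T')=|T\setminus T'|$, the number of nodes whose entering edges differ. A sequence $T_0,\dots,T_h$ makes $\sum_i d(T_{i-1},T_i)$* parent changes.

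A *schedule* is a sequence of arborescences $T_0,\dots,T_h$ with durations $\tau_i>0$ such that

$$\sum_i \tau_i\, w(\delta_{T_i}(v))\le b(v)\qquad\text{for all } v\in V. \tag{1}$$

Its *lifetime* is $\sum_i\tau_i$. It is *integral* if all durations are integers. Let $\tau^*$ be the maximum lifetime of a schedule and $k^*\le\tau^*$ the maximum lifetime of an integral one. We assume that the input is rational and that $0<\tau^*<\infty$.

**Maximum Lifetime Broadcast with Few Changes**
*Instance:* A directed graph $G$, weights $w$, batteries $b$, and a root $r$.
*Objective:* Find a schedule of maximum lifetime that makes few parent changes.

We also consider two variants from [13].

- **Convergecast:** the trees are directed towards $r$.
- **Mixedcast:** an integer $\gamma\ge0$ is given. Lifetime $\tau$ means a broadcast sequence of duration $\tau$ and a convergecast sequence of duration $\gamma\tau$ that share the batteries. Changes are counted within each of the two sequences.

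Let $\mathcal P(G)$ be the convex hull of the arborescences of $G$. By Edmonds [4], it consists of the vectors $x\ge0$ with

$$x(\delta_G^{in}(v))=1\ \ (v\ne r),\qquad x(\delta^{in}_G(r))=0,\qquad x(\delta_G^{in}(S))\ge1\ \ (\emptyset\ne S\subseteq V\setminus\{r\}).$$

### 1.3 Previous work

Optimal fractional schedules can be computed in polynomial time; see Kalpakis et al. [11] for convergecast and Orda and Yassour [14] for broadcast. Approximation of the integral problems is the subject of [5, 13], whose algorithms we do not use. A basic optimal schedule has $O(n)$ trees, and hence makes $O(n^2)$ changes in any order. Similarly, Gabow and Manu [8] find a maximum fractional packing in a capacitated graph with at most $m$ distinct arborescences, which gives $O(nm)$ changes. We know of no better published bounds on the number of changes.

The closest result is for undirected graphs. The cyclic ordering theorem of van den Heuvel and Thomassé [10] implies that a rational point of a matroid base polytope can be decomposed so that each element is used during a single cyclic interval. Thus $O(m)$ changes suffice for spanning trees. Arborescences are common bases of two matroids, and the theorem does not apply to them.

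Kobayashi, Mahara and Schwarcz [12] study transforming one given union of arborescences into another. Dahlmeier and Hershkowitz [3] study the number of changes in a maximum arborescence forest under edge insertions, where the worst case is $\Theta(nm)$. Following a nested sequence of convex sets is the topic of [1]. There the player may stand at any point and is compared with the offline optimum, whereas we must stand at vertices and seek an absolute bound.

Our proof uses the primal-dual algorithm for minimum cost arborescences [4, 7] and the algorithmic proof of Carathéodory's theorem [9]. The idea of charging repairs to distances that can only grow goes back to Even and Shiloach [6].

### 1.4 Our contributions

Our main result is the following.

**Theorem 1.1** *Let $F_0\supseteq F_1\supseteq\dots\supseteq F_h$ be nonempty faces of $\mathcal P(G)$. Let $T_0$ be any vertex of $F_0$, and for $i\ge1$ let $T_i$ be a vertex of $F_i$ nearest to $T_{i-1}$. Then $T_0,\dots,T_h$ makes $O(n\sqrt m)$ parent changes.*

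The rule does not look ahead and ties may be broken arbitrarily, so the faces may be chosen by an adaptive adversary. A special case is keeping an arborescence under edge failures that leave all nodes reachable.

**Theorem 1.2** *Let $x\in\mathcal P(G)$ lie in a face of dimension $D$. Then $x$ is a convex combination of at most $D+1$ arborescences which, suitably ordered, make $O(n\sqrt m)$ parent changes. For rational $x$ they can be found in polynomial time.*

In particular, every capacitated directed graph has a maximum fractional arborescence packing that can be listed with $O(n\sqrt m)$ changes, with no loss in value and no excess over the capacities.

**Theorem 1.3** *For Broadcast, Convergecast and Mixedcast one can compute in polynomial time a schedule of lifetime exactly $\tau^*$, and an integral schedule of lifetime at least $k^*-n$. Each makes $O(n^{3/2})$ parent changes, and each of its sequences has at most $n+1$ trees.*

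The next statement interpolates between Single Topology ($R=0$) and Multiple Topology.

**Corollary 1.4** *Suppose that $k^*\ge2n$ in a Broadcast or Convergecast instance. For every integer $R\ge0$, some integral schedule with at most $R$ parent changes has lifetime $\Omega\big(k^*\cdot\min\{1,\ 1/n+R/n^{3/2}\}\big)$.*

**Proof:** The integral schedule of Theorem 1.3 has lifetime at least $k^*/2$ and makes $M=O(n^{3/2})$ changes. Cut it greedily into maximal consecutive pieces with at most $R$ changes each. There are at most $\min\{n+1,\ 1+M/(R+1)\}$ pieces. Take the one with the longest duration. $\square$

Simple examples show that Theorems 1.1–1.3 give the right order of growth, and that it matters that the trees are spanning. In *Multicast*, a tree is directed away from $r$ and has to reach only a given set of terminals. A node that joins or leaves the tree counts as a change.

**Theorem 1.5**

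1. *For all integers $s\ge2$ and $1\le\ell\le s$ there are a graph with $n=\Theta(s\ell)$, $m=\Theta(s^2)$ and a point of $\mathcal P(G)$ whose every ordered decomposition makes $\Omega(n\sqrt m)$ changes.*
2. *For every fixed $\alpha\in(0,1]$ there are arbitrarily large Broadcast and Convergecast instances, with $k^*/n$ arbitrarily large, in which every schedule of lifetime at least $\alpha k^*$ makes $\Omega(\alpha^2n^{3/2})$ changes.*
3. *There are arbitrarily large Multicast instances in which every schedule of lifetime $\tau^*$ makes $\Omega(n^2)$ changes.*

| Task | From counting trees | This paper |
|---|---|---|
| Exact decomposition of $x\in\mathcal P(G)$ | $O(nm)$ | $\Theta(n\sqrt m)$ |
| Broadcast/Convergecast/Mixedcast, lifetime $\tau^*$ | $O(n^2)$ | $\Theta(n^{3/2})$ |
| The same, integral, lifetime at least $k^*-n$ | $O(n^2)$ | $\Theta(n^{3/2})$ |
| Multicast, lifetime $\tau^*$ | $O(n^2)$ | $\Theta(n^2)$ |

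Table 1: Worst-case number of parent changes.

The idea behind Theorem 1.1 is that a repair which has to change many more than $L$ parents permanently separates $L^2$ pairs of nodes that used to be close. Such a repair can therefore happen only $O(n^2/L^2)$ times. The difficulty is to find a notion of closeness that is monotone when a face shrinks because a cut becomes tight.

Section 2 develops this notion and proves two repair lemmas. Theorems 1.1–1.3 are proved in Section 3, and Theorem 1.5 in Section 4. Section 5 lists open problems.

## 2 Repairing an Arborescence

Delete the edges entering the root. Then attach a *stem*: a path through $n$ new nodes that ends at the old root. From now until the end of Section 3.1, $r$ is the first node of the stem and $V$ has $2n$ nodes. Every arborescence contains the stem, so faces and distances are unchanged. Auxiliary graphs may have parallel edges. Every node counts as a descendant of itself.

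### 2.1 Frames

**Definition 2.1** *A* frame *is a pair $(G,\mathcal L)$ such that every node is reachable from $r$ in $G$, $\mathcal L$ is a laminar family on $V\setminus\{r\}$ that contains all singletons, and $G[S]$ is strongly connected for every $S\in\mathcal L$. An arborescence of $G$* fits *the frame if it has exactly one edge entering each $S\in\mathcal L$.*

If $T$ fits, then every $S\in\mathcal L$ spans a subtree of $T$. We denote the root of this subtree by $\mathrm{top}(S)$.

**Lemma 2.1** *Let $(G,\mathcal L)$ be a frame and $s\in S\in\mathcal L$. Then $G[S]$ has a spanning arborescence rooted at $s$ that enters a member $X\subseteq S$ of $\mathcal L$ exactly once if $s\notin X$, and not at all if $s\in X$. Also, some arborescence fits the frame.*

**Proof:** Contract the maximal members properly contained in $S$, and take an arborescence rooted at the one that contains $s$. Apply induction to that member and $s$, and to every other contracted member and the head of its entering edge. The same argument with $V$ and $r$ gives the last assertion. $\square$

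We call this construction *filling $S$ from $s$*. The next lemma uses the whole sequence of faces at once. This is legitimate because frames appear only in the analysis.

**Lemma 2.2** *For nonempty faces $F_0\supseteq\dots\supseteq F_h$ of $\mathcal P(G)$ there are frames $(G_i,\mathcal L_i)$ with $G\supseteq G_0\supseteq\dots\supseteq G_h$ and $\mathcal L_0\subseteq\dots\subseteq\mathcal L_h$, such that the arborescences fitting $(G_i,\mathcal L_i)$ are exactly the vertices of $F_i$.*

**Proof:** Choose edge costs $c_i$ whose set of minimizers over $\mathcal P(G)$ is $F_i$. Give edge $e$ the vector cost $c(e)=(c_0(e),\dots,c_h(e))$, and order vectors lexicographically. Since the faces are nested, the vertices of $F_i$ are the arborescences that minimize coordinates $0,\dots,i$ of $c$.

Run the primal-dual arborescence algorithm with these costs. Start by letting $y_{\{v\}}$ be the least cost of an edge entering $v$, for each $v\ne r$. Put $\bar c(e)=c(e)-\sum_{S:\,e\text{ enters }S}y_S$, and let $H$ consist of the edges with $\bar c(e)=0$. While $r$ does not reach every node in $H$, choose a strong component $S\not\ni r$ of $H$ that no edge of $H$ enters. Set $y_S$ to the least value of $\bar c$ on an edge entering $S$.

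The graph $H$ only grows, so the chosen sets form a laminar family. At the end each of them is strongly connected in $H$, all reduced costs are non-negative, and $y_S>0$ for each chosen $S$. Every arborescence $T$ satisfies

$$c(T)-\sum_S y_S=\sum_{e\in T}\bar c(e)+\sum_{|S|\ge2}\big(|\delta^{in}_T(S)|-1\big)\,y_S .$$

Let $G_i$ consist of the edges for which $\bar c$ vanishes in coordinates $0,\dots,i$. Let $\mathcal L_i$ consist of the singletons and the chosen sets for which $y_S$ does not vanish in these coordinates. Since $H\subseteq G_i$, this is a frame. Restricted to coordinates $0,\dots,i$, the right-hand side is lexicographically non-negative, and it is zero exactly when $T$ fits. A fitting arborescence exists by Lemma 2.1, so the fitting arborescences are the minimizers. $\square$

### 2.2 Deleting an edge

Fix a frame and an integer $1\le L\le n$.

**Definition 2.2** *A member of $\mathcal L$ is* large *if it has more than $L$ nodes. The* blocks *are $\{r\}$ and the maximal members that are not large. The* mass *of a walk is the total size of the distinct blocks it visits. A walk is* admissible *if, for each large set, at most one of its steps enters or leaves that set.*

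The blocks partition $V$, and each large set is a union of blocks.

**Lemma 2.3** *Let $(G,\mathcal L)$ and $(G-e,\mathcal L)$ be frames, and let $T$ fit the first. Suppose that every arborescence fitting the second is at distance more than $9L$ from $T$. Then there are at least $L^2$ ordered pairs $(a,z)$ of nodes such that $G$ has an admissible $a$–$z$ walk of mass at most $4L$, while $G-e$ has none of mass at most $5L$.*

**Proof:** Clearly $e\in T$. The edge $e$ is not inside a block, since otherwise refilling that block from its top in $G-e$ would change at most $L$ edges.

Contract every block to a node whose mass is the size of the block, and work in the contracted graph. Suppose an arborescence of the contracted $G-e$ enters each large set once. It lifts to one that fits $(G-e,\mathcal L)$: keep $T$ inside the blocks whose entering edge is unchanged, and fill the others. Hence:

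> (∗) No arborescence of $G-e$ that enters each large set once agrees with $T$ outside a node set of mass at most $9L$.

Here two branchings *agree* at a node if they give it the same entering edge.

An admissible walk contracts and shortcuts to an admissible path of no larger mass. Conversely, blocks are strongly connected, so an admissible path lifts to an admissible walk of the same mass between any two nodes of its end blocks. It therefore suffices to find sets $A$ and $Z$ of contracted nodes, each of mass at least $L$, such that all pairs in $A\times Z$ have the stated property.

Let $\mathcal B$ consist of the large sets and $V$. For $Y\in\mathcal B$ and $z\in Y\setminus\{r\}$, a *$(Y,z)$-forest* is a spanning branching of $G-e$ with exactly two roots, $r$ and $z$, such that:

- a large set $X$ is entered by no edge if $z\in X\subsetneq Y$, and by exactly one edge otherwise;
- the edge entering a large set $X\supseteq Y$ has its head in the component of $r$.

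A large set $X\subsetneq Y$ has exactly one node without a parent in $X$. It therefore lies in a single component of the forest.

*Step 1: closing a forest.* Let $B$ be a $(Y,z)$-forest, let $a\in Y$ lie in the component of $r$, and let $Q$ be an admissible $a$–$z$ path in $G-e$. We claim that some arborescence of $G-e$ enters each large set once and agrees with $B$ outside $Q$.

By admissibility, $Q$ stays in $Y$. Let $Q'$ be the set of nodes of $Q$ after its last node in the component of $r$. Give each node of $Q'$ its entering edge on $Q$. The result is an arborescence.

A large set $X\subsetneq Y$ that meets $Q'$ lies in the component of $z$. So $Q$ enters $X$ and never leaves it, and hence $z\in X$. Thus $X$ had no entering edge and now has exactly one. A large set containing $Y$ keeps its entering edge and gains none. The other large sets do not meet $Q'$. This proves the claim.

*Step 2: the set $Z$.* Write $e=(u_0,v_0)$. Let $Y_0$ be the smallest member of $\mathcal B$ containing both ends, and let $D_0$ be the set of descendants of $v_0$ in $T$. We grow a set $Z\subseteq Y_0$ such that:

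- (a) $Z$ spans a subtree of $T$ rooted at $v_0$, no edge of which leaves a large set;
- (b) for every $z\in Z$ there is a $(Y_0,z)$-forest $B_z$ that agrees with $T$ outside $Z$ and in which the component of $z$ is $D_0$.

Start with $Z=\{v_0\}$ and $B_{v_0}=T-e$. Suppose that $Z$ has mass less than $L$. Let $X$ be a minimal member of $\mathcal B$ that meets $Z$; then $X\subseteq Y_0$. The graph $G-e$ has an edge $f=(q,z)$ from $X\setminus Z$ to $X\cap Z$. This follows from strong connectivity if $X$ is large, and from reachability if $X=V$. By minimality, $f$ enters no large set.

If $q\notin D_0$, then Step 1 applied to $B_z$ and the path $f$ contradicts (∗). So $q\in D_0$. Follow $T$ upwards from $q$, and let $(p,z')$ be the edge at which we first reach $Z$, so that $p\in Z$ and $z'\notin Z$. Both $p$ and $z'$ lie on the undirected tree path between $q$ and $z$, and hence in $X$. By minimality of $X$, the edge $(p,z')$ leaves no large set. The large sets it enters are exactly those with $z'\in X'\subsetneq X$.

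The edge $(p,z')$ lies on the unique cycle of $B_z+f$, because $B_z$ agrees with $T$ outside $Z$. Hence $B_z+f-(p,z')$ is a branching with roots $r$ and $z'$ and the same two components. By the previous paragraph it is a $(Y_0,z')$-forest. So we may add $z'$ to $Z$. We stop when the mass of $Z$ reaches $L$; it is then at most $2L$.

*Step 3: the set $A$.* As long as $Y_i\ne V$, let $v_{i+1}=\mathrm{top}(Y_i)$, and let $u_{i+1}$ be its parent in $T$. Let $Y_{i+1}$ be the smallest member of $\mathcal B$ containing both, and let $D_{i+1}$ be the set of descendants of $v_{i+1}$. Then $Y_i\subsetneq Y_{i+1}$ and $Y_i\subseteq D_{i+1}$. A large set $X\subsetneq Y_i$ spans a subtree of $T$ and does not contain both $u_i$ and $v_i$. So it is contained in $D_i$ or disjoint from it.

Let $W_i$ be the set of nodes that reach $u_i$ in $(G-e)[Y_i\setminus D_i]$ by a path that enters no large set. The sets $Z,W_0,W_1,\dots$ are disjoint. If $W_i$ has mass less than $L$, then:

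- (c) $W_i$ meets no large set $X\subsetneq Y_i$;
- (d) every path in $(G-e)[Y_i\setminus D_i]$ that ends in $W_i$ lies in $W_i$;
- (e) $Y_i\ne V$, and $W_i$ contains the tree path from $v_{i+1}$ to $u_i$.

For (c), take a minimal such $X$. It lies in $Y_i\setminus D_i$, and it has too much mass to be contained in $W_i$. An edge of $G-e$ from $X\setminus W_i$ to $X\cap W_i$ enters no large set, so its tail belongs to $W_i$, a contradiction. Statement (d) follows from (c). By (d), $W_i$ contains the tree path from the top of $Y_i$ to $u_i$. If $Y_i=V$, this path contains the stem and has mass more than $L$. This proves (e).

There is thus a least $j$ such that $W_0\cup\dots\cup W_j$ has mass at least $L$. Form $A$ from $W_0,\dots,W_{j-1}$ by adding nodes of $W_j$ until the mass reaches $L$. Add them in order of distance to $u_j$ along paths of the kind that define $W_j$. Then $A$ has mass at most $2L$. Moreover, every $a\in A\cap W_i$ reaches $u_i$ inside $A\cap W_i$ without entering a large set.

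For $z\in Z$ and $i\le j$ we now construct a $(Y_i,z)$-forest $B_{z,i}$. It agrees with $T$ outside $Z\cup W_0\cup\dots\cup W_{i-1}$, and the component of $z$ in it is $D_i$. Put $B_{z,0}=B_z$.

For $i<j$, strong connectivity gives a path in $(G-e)[Y_i]$ from $D_i$ to $v_{i+1}$ that has only its first node in $D_i$. By (d) and (e), its other nodes lie in $W_i$. Give these nodes their entering edges on the path. The component of $z$ becomes $D_{i+1}$. By (c), the only added or removed edge that enters a large set is the removed edge $(u_{i+1},v_{i+1})$. It enters exactly the large sets $X$ with $Y_i\subseteq X\subsetneq Y_{i+1}$. The top of a large set containing $Y_{i+1}$ lies on the tree path to $u_{i+1}$, and so outside $D_{i+1}$. Hence the result is the required forest $B_{z,i+1}$.

*Step 4: the pairs.* Let $a\in A\cap W_i$ and $z\in Z$. Go from $a$ to $u_i$ inside $A\cap W_i$ without entering a large set, and continue along $T$ to $z$. By (a) and (e), this path lies in $(A\cup Z)\cap Y_i$, so its mass is at most $4L$.

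From $v_i$ on, the path stays in $D_i$, and by (a) and (c) it leaves no large set. Thus a large set $X\subsetneq Y_i$ that is contained in $D_i$ is never left, and one that is disjoint from $D_i$ is never entered. No other large set is entered or left. The path is therefore admissible.

Suppose that $G-e$ had an admissible $a$–$z$ path of mass at most $5L$. Step 1 applied to $B_{z,i}$ would give an arborescence that agrees with $T$ outside a set of mass at most $2L+2L+5L$. This contradicts (∗). $\square$

### 2.3 Adding a set

Let $(G,\mathcal L)$ and $(G,\mathcal L+S)$ be frames, where $S\notin\mathcal L$, and let $T$ fit the first. Let $\hat S$ be the smallest member of $\mathcal L\cup\{V\}$ containing $S$. The *children* of $S$ are the maximal members of $\mathcal L$ contained in $S$.

There is always a repair that changes at most $|S|$ edges. Choose $s\in S$ of least depth in $T$, keep its entering edge, and fill $S$ from $s$. The tree path to $s$ is unaffected, so the result is an arborescence. If a member containing $S$ has its top in $S$, that top is $s$. Hence the result fits. We call this the *direct repair*.

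When $S$ is close in size to a child or to $\hat S$, we instead reduce the repair to edge deletions.

**Lemma 2.4** *Suppose that either*

1. *$U=S\setminus C$ for a child $C$ of $S$, or*
2. *$U=\hat S\setminus S$ and $\hat S\ne V$.*

*Then there are a set $J$ of new,* virtual, *edges and an arborescence $T^+$ fitting $(G+J,\mathcal L+S)$, with $d(T,T^+)\le|J|+|U|$, such that:*

- *(i) The edges of $J$ correspond to distinct edges of $G$. These go from $U$ to $\hat S\setminus S$ in case 1, and from $U$ to $S$ in case 2.*
- *(ii) For every $(p,q)\in J$ we have $q\in\hat S$, the graph $G$ has a $p$–$q$ walk whose inner nodes lie in $U$, and no member of $\mathcal L$ disjoint from $U$ contains both $p$ and $q$.*

**Proof:** *Case 1.* Let $\Pi$ be the tree path from $r$ to $c=\mathrm{top}(C)$. The nodes of $S$ form maximal runs on $\Pi$. The last run goes from some node $s$ to $c$, and the others lie in $U$.

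For each run other than the last, let $p$ and $q$ be the nodes just before and just after it. Put $(p,q)$ in $J$ and make it the entering edge of $q$. Since $\hat S$ spans a subtree of $T$, we have $q\in\hat S\setminus S$, and the replaced edge is as in (i). Members of $\mathcal L$ span subtrees and the tree path from $p$ to $q$ passes through $U$, so (ii) holds.

Next rebuild $S$. When its children are contracted, the last run becomes a path. Extend this path to a spanning arborescence of the contracted $G[S]$. Keep the edge entering $s$, and keep $T$ inside $C$. Fill each other child from $s$ if it contains $s$, and from the head of its entering edge otherwise. Inside $S$, only nodes of $U$ get new entering edges.

The new path from $r$ to $s$ is a subsequence of $\Pi$ and meets $S$ only in $s$. So the result $T^+$ is an arborescence. By construction it enters $S$, and each member inside $S$, exactly once.

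If a member disjoint from $S$ contains one of the nodes $q$, then $q$ is its top and $p$ lies outside it. Such a member is still entered once. Finally, $\Pi$ meets a member $X\supseteq\hat S$ in a final segment. The new path to $s$ therefore enters $X$ exactly once, and no other edge of $T^+$ enters $X$.

*Case 2.* Let $y=\mathrm{top}(\hat S)$. If $y\in S$, put $s=y$. Otherwise, use the strong connectivity of $\hat S$ to choose $p^*\in S$ and a path from $p^*$ to $y$ whose later nodes lie in $U$. In this case let $s$ be the first node of $S$ on the tree path from $r$ to $p^*$.

Consider each $q\in S\setminus\{s\}$ whose parent lies outside $S$, and hence in $U$. Let $p$ be the nearest proper ancestor of $q$ in $S$. If there is none, then $y\in U$, and we put $p=p^*$. Add $(p,q)$ to $J$ and make it the entering edge of $q$. This gives (i). The walk required in (ii) is the tree path from $p$ to $q$, or the walk from $p^*$ through $y$ to $q$.

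The tree path to $s$ is unchanged. The descendants of $s$, including $p^*$ when it is defined, remain its descendants. Every other virtual edge comes from an ancestor of its head or from $p^*$. Hence $T^+$ is an arborescence, and it enters $S$ once.

In both cases $p$ is not a descendant of $q$ in $T$. A member of $\mathcal L$ inside $S$ that contains $q$ has $q$ as its top, so it does not contain $p$. This completes (ii), and shows that such members are still entered once. All changes lie inside $\hat S$, so the remaining members are unaffected. $\square$

Virtual edges must not bring nodes closer together. To ensure this we charge for their use.

**Definition 2.3** *The* charge *of a walk is its mass if it uses no virtual edge, and its mass plus $|U|$ otherwise. An ordered pair of nodes is* $L$-close *in a frame if it is joined by an admissible walk of charge at most $5L$.*

**Lemma 2.5** *Deleting an edge or adding a set to $\mathcal L$ creates no $L$-close pair. If $|U|\le L$, neither does passing from $(G,\mathcal L)$ to the frame $(G+J,\mathcal L+S)$ of Lemma 2.4.*

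**Proof:** When a set is added, large sets stay large and blocks can only merge. This gives the first assertion.

For the second, take an admissible walk in $(G+J,\mathcal L+S)$ that uses virtual edges. It is admissible for $\mathcal L$ as well, with no larger mass. Replace each virtual edge $(p,q)$ by the walk in (ii).

The set $U$ is a union of maximal proper subsets of $\hat S$ in $\mathcal L$. If $\hat S$ is large or equals $V$, these subsets are blocks. Otherwise $U$ lies in the block of $q$. So the mass grows by at most $|U|$.

Each large $X\in\mathcal L$ contains $\hat S$ or is disjoint from $U$. If it contains $\hat S$, then both the virtual edge and its replacement cross the boundary of $X$ once if $p\notin X$, and not at all if $p\in X$. If $X$ is disjoint from $U$, then it contains at most one of $p$ and $q$, and again the numbers of crossings are equal. So the new walk is admissible, and its mass is at most the charge of the old one. $\square$

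## 3 Proof of Theorems 1.1, 1.2 and 1.3

### 3.1 Nested faces

Take the frames of Lemma 2.2. We pass from $(G_{i-1},\mathcal L_{i-1})$ to $(G_i,\mathcal L_i)$ by first adding the new sets one at a time, and then deleting edges one at a time. All intermediate pairs are frames.

Starting from $T_{i-1}$, we repair the tree after each step and end at a vertex of $F_i$. The *cost* of a repair is the distance it moves the tree. Since $T_i$ is a nearest vertex of $F_i$, the total cost of these repairs is at least $d(T_{i-1},T_i)$. For the next face we start again from $T_i$. It remains to bound the cost of all repairs.

Put $\Lambda=\lceil n/\sqrt m\,\rceil$. Since $m\le n^2$, we have $\Lambda\le2n/\sqrt m$. After an edge deletion we move to a nearest fitting arborescence. When a set $S$ is added, we use the first rule that applies.

- **Type 0:** $|S|\le\Lambda$. Use the direct repair.
- **Type 1:** $|S\setminus C|\le\Lambda$ for some child $C$. Use case 1 of Lemma 2.4, then delete the virtual edges one at a time.
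- **Type 2:** $|\hat S\setminus S|\le\Lambda$. Use case 2 of Lemma 2.4, then delete the virtual edges one at a time. Here $\hat S\ne V$, because $S$ avoids the stem.
- **Type 3:** Otherwise. Use the direct repair.

**Lemma 3.1** *At most $2m$ virtual edges are created in total, and at most $2n/\Lambda$ sets have type 3.*

**Proof:** We show that an edge $(u,q)$ of $G$ corresponds to a virtual edge for at most one set of type 1 and at most one set of type 2. Suppose that it does so for $S$ and later for $S'$, both of the same type.

For type 1, both sets contain $u$ and avoid $q$. If $S'\subset S$, then $q\in\hat S'\subseteq S$, which is false. If $S\subset S'$, then $S$ lies in a child of $S'$. This child contains $u$, so it is not the chosen child $C'$. Hence $|S'\setminus C'|\ge|S|>\Lambda$, a contradiction.

For type 2, both sets contain $q$ and avoid $u$. If $S'\subset S$, then $u\in\hat S'\subseteq S$, which is false. If $S\subset S'$, then $S'\subset\hat S$, because $u\in\hat S\setminus S'$. The child of $S'$ containing $S$ then misses at most $|\hat S\setminus S|\le\Lambda$ nodes of $S'$. So $S'$ has type 1, a contradiction.

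A set of type 3 has more than $\Lambda$ nodes. Two nested sets of type 3 differ in more than $\Lambda$ nodes, as is seen by considering the one added later. In the inclusion forest of these sets, each set with at most one child therefore has more than $\Lambda$ nodes outside its children. There are at most $n/\Lambda$ such sets. The sets with two or more children are no more numerous than the leaves. $\square$

At most $n$ sets are added. Apart from the deletions of virtual edges, their repairs cost at most

$$n\Lambda+2m+n\cdot 2n/\Lambda .$$

There are at most $3m$ deletions, real or virtual. Fix an integer $L$ with $\Lambda\le L\le n$. By Lemma 2.5, the set of $L$-close pairs never grows during the whole process. Note that this set depends on the frame and not on the tree.

A walk of mass at most $4L$ has charge at most $5L$, and charge is never less than mass. So by Lemma 2.3, every deletion of cost more than $9L$ destroys at least $L^2$ of the $L$-close pairs. There are at most $4n^2$ pairs, and hence at most $4n^2/L^2$ such deletions. No repair costs more than $n$.

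A cost $c$ is at most $9$ times the number of integers $L\ge0$ with $c>9L$. The deletions therefore cost at most

$$9\Big(3m\Lambda+\sum_{L\ge\Lambda}\frac{4n^2}{L^2}\Big)\le 27m\Lambda+\frac{72n^2}{\Lambda}.$$

Since $m\ge n-1$, the total is $O(m\Lambda+n^2/\Lambda)=O(n\sqrt m)$. This proves Theorem 1.1. $\square$

### 3.2 Exact decompositions

Let $x_0=x$, let $F_0$ be the smallest face containing $x_0$, and let $T_0$ be a vertex of $F_0$. If $x_i=T_i$, stop. Otherwise extend the segment from $T_i$ through $x_i$ to its last point $x_{i+1}$ in $F_i$. Let $F_{i+1}$ be the smallest face containing $x_{i+1}$, and let $T_{i+1}$ be a vertex of $F_{i+1}$ nearest to $T_i$.

The dimension drops at each step, so there are at most $D+1$ trees, and $x$ is a convex combination of them. The faces are nested, so Theorem 1.1 bounds the number of changes.

This is the algorithmic proof of Carathéodory's theorem [9], with a particular choice of vertices. A nearest vertex maximizes the linear function $|T\cap T_i|$ over the face. Since $\mathcal P(G)$ has a polynomial time separation oracle, both this vertex and $x_{i+1}$ can be found in polynomial time.

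The numbers stay short. The coefficient of $T_i$ is the slack of some constraint at the unnormalized remainder, divided by the slack of that constraint at $T_i$. The latter is an integer between $1$ and $n$. So the common denominator grows by a factor of at most $n$ per step. This proves Theorem 1.2. $\square$

### 3.3 Lifetime

We use the following standard consequence of uncrossing; see, e.g., [2]. For $x\in\mathcal P(G)$, the cut constraints that are tight at $x$, restricted to the support of $x$, are spanned by those of a laminar family. A laminar family has at most $2n$ members. Hence a point in a face of dimension at most $n$ has at most $3n$ nonzero coordinates.

Consider Broadcast. The time average of the trees in a schedule is a point of $\mathcal P(G)$. So $\tau^*$ is the largest $\tau$ for which the polytope

$$Q_\tau=\Big\{x\in\mathcal P(G):\ \sum_{e\in\delta_G(v)}w(e)x(e)\le b(v)/\tau\ \text{ for all }v\in V\Big\}$$

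is nonempty. By linear programming, with $1/\tau$ as a variable, we find $\tau^*$ and a vertex $x$ of $Q_{\tau^*}$ in polynomial time.

Only $n$ inequalities were added to $\mathcal P(G)$. So $x$ lies in a face of $\mathcal P(G)$ of dimension at most $n$, and its support has at most $3n$ edges. Apply Theorem 1.2 to this support, and multiply the coefficients by $\tau^*$. We obtain a schedule of lifetime $\tau^*$ with at most $n+1$ trees and $O(n^{3/2})$ changes.

Now round all durations down, and omit the trees whose duration becomes zero. By the triangle inequality, the number of changes does not grow. The lifetime is an integer larger than $\tau^*-(n+1)$, and so it is at least $k^*-n$.

For Convergecast, use the arborescence polytope of the reversed graph. The energy constraints are again $n$ linear inequalities.

For Mixedcast with $\gamma\ge1$, use the product of the two polytopes with the $n$ joint energy constraints. Both components of a vertex lie in faces of dimension at most $n$, and we decompose them separately. After rounding there remain at least $k^*-n$ broadcast rounds and at least $\gamma k^*-n\ge\gamma(k^*-n)$ convergecast rounds. Surplus rounds are discarded. The case $\gamma=0$ is Broadcast. This proves Theorem 1.3. $\square$

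## 4 Lower Bounds

This section proves Theorem 1.5. The first two parts use the following graph.

There are nodes $r$ and $t$, and disjoint paths $A_1,\dots,A_s,B_1,\dots,B_s$ with $\ell$ edges each, called *lanes*. The root has an edge to the start of each $A_i$, and the end of each $B_j$ has an edge to $t$. For every pair $i,j$, a *link* joins the end of $A_i$ to the start of $B_j$. Finally, $t$ has a *return edge* to every node other than $r$ and $t$.

Let $T_{ij}$ consist of the $r$–$t$ path through $A_i$ and $B_j$, together with the return edges to all other nodes. In any arborescence, the $r$–$t$ path uses one link and two whole lanes.

**Part 1.** Let $x$ be the average of the trees $T_{ij}$. It has total value $1$ on the links and $2\ell$ on the lane edges. So every tree in a decomposition of $x$ has exactly one link, and has no lane edges outside the two lanes of that link. All $s^2$ links occur, and trees with different links are at distance at least $\ell$. Every ordering therefore makes at least $\ell(s^2-1)=\Omega(n\sqrt m)$ changes. By the proof of Theorem 1.2, this also shows that Theorem 1.1 is tight.

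**Part 2.** Take $\ell=s$, and subdivide each link by a *relay* node, which also gets a return edge. Then $n=\Theta(s^2)$. Return edges have weight $0$ and all other edges have weight $1$. For an arbitrary positive integer $K$, give battery $K$ to each relay, $sK$ to each lane node, and $s^2K$ to $r$ and $t$. For Convergecast, reverse all edges.

Running each $T_{ij}$ for $K$ rounds is feasible. Each relay can lie on the path between $r$ and $t$ for total time at most $K$. Hence $k^*=\tau^*=s^2K$.

Put $q=\lceil3/\alpha\rceil$, and assume that $\alpha s^2\ge q^2$. A schedule of lifetime at least $\alpha s^2K$ contains at least $\alpha s^2/(2q^2)$ disjoint time windows of length $q^2K$. During a window, the paths between $r$ and $t$ use at least $q^2$ relays. They therefore use at least $2q$ lanes, and so at least $2qs$ lane edges.

Let $g$ be the smallest number of lane edges in a tree of the window. Every lane edge that occurs in the window but not in that tree is removed before it or added after it. Each transition adds as many edges as it removes. So the window contains at least $2qs-g$ changes.

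There are $2s^2$ lane edges, and each is used for total time at most $sK$. The sum of $g$ over all windows is thus at most $2s^3/q^2$. The number of changes is at least

$$\frac{\alpha s^2}{2q^2}\cdot2qs-\frac{2s^3}{q^2}=\frac{s^3}{q^2}(\alpha q-2)\ge\frac{s^3}{q^2}=\Omega(\alpha^2n^{3/2}).$$

**Part 3.** By the greedy (Gilbert) construction, there are $M$ binary words of length $h=O(\log M)$ with pairwise Hamming distance at least $h/4$. Create terminals $t_1,\dots,t_h$. For each $i$ and each bit $\beta$, create a lane $(i,\beta)$ with $\ell=\lceil M/h\rceil$ edges that ends at $t_i$. For each word $c$, add a path $r\to c'\to c''$, and edges from $c''$ to the starts of the lanes $(i,c_i)$, $i=1,\dots,h$. Then $n=\Theta(M)$.

All weights are $1$. Each node $c'$ has battery $1$. Each non-terminal node of lane $(i,\beta)$ has battery $|\{c:c_i=\beta\}|$. All other nodes have battery $Mh$.

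Using each word for one round gives lifetime $M$. Every multicast tree uses at least one edge $(c',c'')$ and at least $h\ell$ lane edges. The batteries allow a total usage of only $M$ and $Mh\ell$, respectively. So $\tau^*=M$. In an optimal schedule, every tree uses exactly one word and exactly the lanes of that word, and every word occurs. Trees of different words differ at $h\ell/4$ or more nodes. The schedule thus makes at least $(M-1)h\ell/4=\Omega(n^2)$ changes. $\square$

## 5 Conclusions

Moving to a nearest arborescence follows any nested sequence of faces with $O(n\sqrt m)$ parent changes, and this is the best possible order of growth. As a result, the exact fractional Multiple Topology optimum needs, in the worst case, only a constant factor more changes than any fixed fraction of it.

Two questions remain open. First, our integral schedules may lose $n$ rounds, so they give no guarantee when $k^*\le n$. We do not know whether every integral packing of arborescences can be replaced by one of the same size, within the same edge capacities, that makes $O(n\sqrt m)$ changes. Second, Corollary 1.4 and Theorem 1.5 do not determine the best lifetime attainable with $o(n^{3/2})$ changes.
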